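# The Cost of an Unknown Feature Ordering in Unsupervised Speedup Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A speedup learner turns a slow problem solver into a fast one. In a serially decomposable domain with $n$ features, Tadepalli's algorithm does this by learning a macro-table together with its feature ordering, searching among $n!$ orderings. We ask how far this factor can be reduced. We construct domains with opaque operators and at most $2n$ values per feature in which every state is solvable and every macro is a single operator. Given the ordering, they are learned in polynomial time. Without it, learning any polynomial-time problem solver takes $2^{n-O(\sqrt n\log n)}$ operator evaluations, however many training problems are available. An algorithm that uses exponential space attains $2^n$, up to a polynomial factor. Under the randomized Strong Exponential Time Hypothesis, the base 2 remains optimal when the operators are given as circuits. The hard domains have a non-invertible operator, and not every feature vector is a state. When every feature vector is a solvable state, we show that the ordering costs only a polynomial factor.

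## Introduction

A speedup learner is given a complete but slow way of solving problems, and must produce a fast one. Tadepalli formalized the unsupervised form of this task, in which the training problems come without solutions, and showed that serially decomposable domains can be learned [Tadepalli 1992]. The learned solver is a macro-table, which brings the $n$ features of a state to their goal values one after another [Korf 1985]. Korf's program is told the order of the features. Tadepalli's algorithm, Batch-Learn, discovers it by a backtracking search, which it prunes with a batch of problems. There are $n!$ orderings, but the paper argues informally that a large batch is likely to prevent backtracking.

In this paper we determine what the ordering costs in learning time. Some search is needed in any case, because the macros themselves must be found. If there are $b$ operators and the macros have length at most $L$, a learner that knows the ordering spends about $b^L$ steps. We show that withholding the ordering multiplies this by $2^{n\pm o(n)}$ in the worst case, when features may have polynomially many values.

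Our main result is the lower bound. For opaque operators, $L=1$, and at most $2n$ values per feature, learning costs $2^{n-O(\sqrt n\log n)}$. This holds under the uniform distribution, for any number of training problems, and for any representation of the learned solver. With $q$ values per feature, for a fixed prime power $q$, the cost is at least $(2-1/q-o(1))^n$. We also prove a conditional version for learners that can read the operators' code.

On the other side, $2^nb^L$ steps suffice with exponential space, and $4^nb^L$ with polynomial space, up to polynomial factors. We then identify two cases in which the exponential factor disappears. One is when the learner may search to the full diameter of the domain. The other is when every feature vector is a solvable state.

## Previous Work

Macro-tables and serial decomposability are due to [Korf 1985]. Learning a macro-table from a teacher's solutions, for a fixed ordering, is analyzed in [Tadepalli 1991; Tadepalli & Natarajan 1996]. Related methods for permutation groups, where every ordering can be used, appear in [Fiat et al. 1989]. We know of no earlier lower bound on the cost of the ordering in the unsupervised model, and of no improvement on the factor $n!$.

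The closest hardness results are Bylander's. He shows that it is NP-complete to decide that a set of operators is not serially decomposable, and PSPACE-complete to decide whether a problem is. He also converts solvable instances of PSPACE problems into serially decomposable problems [Bylander 1992]. These results concern recognition, or domains with no promised bound on macro length. Our learner is promised a table of single operators, and needs only an approximately correct solver.

We borrow several techniques. Our strongest construction uses the ideal soliton distribution from the theory of erasure codes [Luby 2002]. The construction for a fixed number of values follows the count of minimal vectors in random codes [Ashikhmin & Barg 1998]. The algorithms adapt dynamic programming over subsets [Held & Karp 1962], its polynomial-space variant [Gurevich & Shelah 1987], the demotion rule used to learn decision lists and nested differences [Helmbold, Sloan & Warmuth 1990], and scheduling from last to first [Lawler 1973].

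## The Learning Framework

A *domain* has a set of states $S\subseteq V_1\times\dots\times V_n$, a goal state $g$, and $b\ge2$ operators that map $S$ to $S$. Each feature has at most $h$ values. As in Eight Puzzle, where two tiles cannot share a position, $S$ need not contain every vector. We take the operators to be total on $S$. For instance, a blocked move in Eight Puzzle leaves the state unchanged.

A state is *solvable* if some sequence of operators takes it to $g$. The *diameter* $d$ is the largest length of a shortest solution.

The learner knows the sets $V_i$, the goal, and the names of the operators. As in [Tadepalli 1992], the operators are opaque. In one *evaluation*, the learner names an operator and any vector. It receives the resulting state, or is told that the vector is not a state. It can also draw problems independently from a distribution on the solvable states.

**Definition 1** *An algorithm* learns *a set of domains with parameters $\epsilon,\delta$ if, for each domain and distribution, it outputs with probability at least $1-\delta$ a problem solver that fails on a random problem with probability at most $\epsilon$. Its* cost *is the worst-case sum of the number of evaluations made in learning, the number made by the solver on one problem, and the length of the sequence that the solver returns.*

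Tadepalli also requires polynomial sample size, learning space, and solver time. Our lower bounds need none of these requirements. If the solver does run in polynomial time, then all but a polynomial part of the cost falls on the learner.

In upper bounds, $O^*$ hides a polynomial in $n$, $h$, $\log b$, $1/\epsilon$, $\log(1/\delta)$, the length of the macros, and the time of one evaluation.

## Orderings and Macro Depth

A state *achieves* a set $P$ of features if it agrees with $g$ on $P$. The set $P$ is *closed* if, whenever two states agree on $P$, their images under any operator also agree on $P$. The same then holds for any sequence of operators.

An ordering $F_1,\dots,F_n$ is *correct* if all its prefixes $P_i=\{F_1,\dots,F_i\}$ are closed. This restates serial decomposability. Throughout, we assume the *serial decomposability bias* of [Tadepalli 1992]: there is a correct ordering, and every state reachable from a solvable state is solvable.

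Korf showed that every correct ordering then has a macro-table. Its entry $M(v,i)$ is a sequence of operators that takes every solvable state achieving $P_{i-1}$, and having value $v$ at $F_i$, to a state achieving $P_i$. To *run* a table on a problem, we visit the columns in order and apply the entry for the current value of each column's feature.

**Definition 2** *The* depth *of a domain is the least $L$ for which some correct ordering has a macro-table with all entries of length at most $L$. Such an ordering is* shallow.

The depth is at most $d$, and $d$ is at most $n$ times the depth.

## Backtracking in Batch Learning

We first show that the factorial worst case of Batch-Learn really occurs. The algorithm extends an ordering one feature at a time. For each candidate feature and each of its values, it finds a shortest macro for one sample problem. It discards the feature if that macro fails on another problem with the same value. It then recurses on each surviving candidate.

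Take binary features $u,y,z,a_1,\dots,a_{n-3}$. Every vector is a state, and the goal is zero. There is an operator that flips $u$, and one that flips each $a_j$. Two more operators, written modulo 2, are

$$\alpha:(u,y,z)\mapsto(u+z,\,y+1,\,z),\qquad \beta:(u,y,z)\mapsto(u+y,\,y,\,z+1).$$

Every state is solvable, and the depth is one. Every ordering that puts $u$ after $y$ and $z$ is correct, and these make up a third of all orderings.

**Proposition 3** *Suppose that the sample contains all four values of $(y,z)$, and that ties are broken in favor of the feature $u$ and the operator that flips it. Then Batch-Learn backtracks from at least $(n-3)!$ partial orderings.*

**Proof:** The algorithm accepts $u$ as its first feature. Consider any prefix that consists of $u$ and some of the $a_j$. Its macros are empty or single flips, so the updated sample still contains all four values of $(y,z)$. Every unused $a_j$ survives as a candidate.

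A macro for $y=1$ must produce $u=y=0$ from both $(u,y,z)=(0,1,0)$ and $(0,1,1)$. The quantity $u+yz$ differs on these two inputs. Flipping $u$ adds 1 to it, and all other operators preserve it. So it also differs on the two outputs, and no such macro exists. Hence $y$ is discarded, and by symmetry so is $z$. The algorithm tries every ordering of the $a_j$ before it gives up on $u$. •

A larger batch does not help here. This example only defeats one algorithm, however, and Theorem 12 will learn it in polynomial time. The next section defeats all algorithms.

## A Lower Bound for All Learners

Let $\mathbb F$ be the field with $q$ elements. Let $G\subseteq\mathbb F^n$ be a set of *moves*, closed under multiplication by nonzero scalars. Let $C$ be its span, and suppose that $k=\dim C<n$.

A set $K$ of $k$ features is a *key* if it can be listed as $f_1,\dots,f_k$ so that, for each $i$, some move $v_i$ is zero at $f_1,\dots,f_{i-1}$ and nonzero at $f_i$. The restrictions of $v_1,\dots,v_k$ to $K$ form a nonsingular triangular matrix. Hence restriction to $K$ is a bijection from $C$ to $\mathbb F^K$, and every coset of $C$ contains exactly one vector that vanishes on $K$.

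Fix an *offset* $\theta\notin C$. The *gate* of a key $K$ is the vector of $\theta+C$ that vanishes on $K$. For each gate $x$ we define a domain $D_x$.

- The states are the subspace $S=C+\mathbb F\theta$, and the goal is $0$.
- For each move $v$, there is an operator that adds $v$ to the state.
- One more operator, $\tau$, sends the scalar multiples of $x$ to $0$ and fixes all other states.

**Lemma 4** *Every state of $D_x$ is solvable, and $D_x$ satisfies the serial decomposability bias with depth one.*

**Proof:** Let $x$ be the gate of $K$. Put $f_1,\dots,f_k$ first and the other features after them. The states that vanish on $K$ are exactly the multiples of $x$. So $\tau$ never changes a feature of $K$, and its effect on any other feature depends only on that feature and on $K$. The additions act on each feature separately. Hence the ordering is correct.

For the column of $f_i$, adding a suitable multiple of $v_i$ clears $f_i$ and preserves the earlier features. Once $K$ is achieved, $\tau$ reaches the goal, so it serves for all remaining columns. •

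### Example: Pairs of Switches

Let $q=2$ and group the features into pairs. Each move flips both bits of one pair, and $\theta=(10,10,\dots,10)$. In $C$ the two bits of every pair are equal, and in $\theta+C$ they are different. A key takes one bit from each pair, so all $2^{n/2}$ vectors of $\theta+C$ are gates.

Suppose that $n=4$ and $x=(01,10)$. The key consists of the first and fourth features. The table solves $(10,10)$ by flipping the first pair and applying $\tau$.

A learner that picks another key can also fill its columns, and those macros work on every problem. It sees its mistake only at the end, when $\tau$ does nothing, and this excludes just one gate. Experiments on $C$ are of no use, since $\tau$ fixes all of $C$ whatever the gate is. •

### Constructions with Many Gates

To raise $2^{n/2}$ to nearly $2^n$, we need a small set of moves with very many keys, and an offset that gives them different gates. The offset is the easier part.

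**Lemma 5** *If $G$ has $N\ge1$ keys, then some offset has at least $N(1-1/q)^{n-k}$ distinct gates.*

**Proof:** Choose $\theta$ uniformly from $\mathbb F^n$, and fix a key $K$. The vector of $\theta+C$ that vanishes on $K$ is $\theta$ minus a vector determined by the restriction of $\theta$ to $K$. Its other $n-k$ coordinates are therefore independent and uniform. So its set of zeros is exactly $K$ with probability $(1-1/q)^{n-k}$.

Some $\theta$ has this property for at least $N(1-1/q)^{n-k}$ keys. The corresponding vectors are distinct. They are also nonzero, which implies $\theta\notin C$. •

**Lemma 6** *For all large $n$ and every prime $q$ with $n\le q\le2n$, there are fewer than $n^2$ moves and an offset with $2^{n-O(\sqrt n\log n)}$ gates.*

**Proof:** Put $r=\lfloor\sqrt{n/2}\rfloor$ and $k=r^2$. We choose a $k\times n$ matrix of zeros and ones, and take as moves the nonzero multiples of its rows. There are at most $k(q-1)<n^2$ of them.

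Regard each column as a set of rows, and draw the columns independently as follows. Choose size 1 with probability $1/k$, and size $j$ with probability $1/(j(j-1))$ for $2\le j\le k$. Then choose a uniform set of that size. This is the ideal soliton distribution.

Fix a row $\rho$ and a set $U$ of $t$ other rows. Let $\phi(t)$ be the probability that a column contains $\rho$ and is contained in $U\cup\{\rho\}$. Then $\phi(0)=1/k^2$, and for $1\le t<k$,

$$\phi(t)-\phi(t-1)=\sum_{j=2}^{t+1}\frac{\binom{t-1}{j-2}}{j(j-1)\binom kj}
=\frac1{k(k-1)}\sum_{i=0}^{t-1}\frac{\binom{t-1}{i}}{\binom{k-2}{i}}=\frac1{k(k-t)}.$$

The last step is the identity $\sum_{i=0}^a\binom ai/\binom mi=(m+1)/(m+1-a)$ for $0\le a\le m$ [Graham, Knuth & Patashnik 1989, Section 5.2].

Now fix a set $K$ of $k$ columns. A *pattern* consists of an ordered partition of the rows into layers $R_0,\dots,R_{r-1}$ of size $r$, and a bijection $\rho\mapsto A_\rho$ from the rows to the columns of $K$. There are $(k!)^2/(r!)^r$ patterns. A pattern *occurs* if both of the following hold.

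- For $\rho\in R_0$, we have $A_\rho=\{\rho\}$.
- For $\rho\in R_j$ with $j\ge1$, the column $A_\rho$ contains $\rho$, its other elements lie in earlier layers, and at least one lies in $R_{j-1}$.

If a pattern occurs, list the rows layer by layer, and list the columns of $K$ correspondingly. Each row is nonzero in its own column and zero in all earlier ones. So the matrix has rank $k$, and $K$ is a key.

At most one pattern can occur. Indeed, delete the rows of $R_0,\dots,R_{j-1}$. The columns of earlier layers become empty, those of layer $j$ become singletons, and those of later layers keep at least two elements. Thus the matrix determines each layer and its columns in turn.

The condition on a column of layer $j\ge1$ has probability

$$\phi(jr)-\phi((j-1)r)\ \ge\ \frac r{k\,(k-(j-1)r)}=\frac1{k(r-j+1)}.$$

By independence, each pattern occurs with probability at least

$$k^{-2r}\prod_{j=1}^{r-1}\bigl(k(r-j+1)\bigr)^{-r}=\frac{1}{k^{k+r}(r!)^r}.$$

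Using $k!\ge(k/e)^k$ and $r!\le er(r/e)^r$, some pattern occurs with probability at least

$$\frac{(k!)^2}{k^{k+r}(r!)^{2r}}\ \ge\ (ek)^{-2r}.$$

Hence some matrix of rank $k$ has at least $\binom nk(ek)^{-2r}$ keys. Since $n-O(\sqrt n)\le2k\le n$, this number is $2^{n-O(\sqrt n\log n)}$. Lemma 5 loses a factor of at most 4, because $q\ge n$. •

**Lemma 7** *Let $q$ be a prime power and $1<c<2-1/q$. There are constants $\ell$ and $a$ with $2^a>c^\ell$, and moves and an offset in $\mathbb F^\ell$ with at least $2^a$ gates.*

**Proof:** Choose $k$ to maximize the term of

$$(2-1/q)^\ell=\sum_k\binom\ell k(1-1/q)^{\ell-k}.$$

For large $\ell$ we have $0<k<\ell$. Take as moves all nonzero vectors in the row space of a uniform $k\times\ell$ matrix over $\mathbb F$. A set of $k$ columns is a key if it is nonsingular, which has probability $\prod_{i=1}^k(1-q^{-i})>1/4$.

By Lemma 5, some matrix and offset have at least $(2-1/q)^\ell/(4(\ell+1))$ gates. For large $\ell$ this exceeds $2c^\ell$. Round it down to a power of two. •

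We call this system a *block*. We can place $m$ blocks side by side, letting each move act on one block and concatenating the offsets. A concatenation of keys is a key, and its gate is the concatenation of their gates. This gives $\ell m$ features, $O(m)$ moves, and an explicit list of $2^{am}$ gates.

### The Main Theorem

**Theorem 8** *For all large $n$, there are sets of domains with $n$ features and opaque operators, which satisfy the serial decomposability bias and have only solvable states, as follows. Each bound applies to every algorithm that learns the set with $\epsilon=\delta=1/8$, even under the uniform distribution alone.*

*(a) With depth one, at most $2n$ values per feature, and at most $n^2$ operators, the cost is at least $2^{n-O(\sqrt n\log n)}$.*

*(b) Fix a prime power $q$ and $1<c<2-1/q$. With depth one, $q$ values per feature, and $O(n)$ operators, the cost is at least $c^n$.*

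*(c) Fix $b\ge2$, and let $3\log_bn\le L\le n$. With depth at most $L$, at most $2n$ values per feature, and $b$ operators, the cost is at least $2^{n-O(n/\log n)}\,b^L$.*

**Proof:** Take moves and an offset with $W$ gates, and consider the $W$ domains $D_x$. We show that a learner of cost $T$ has $T\ge W/4$, even if it knows $G$ and $\theta$.

Choose $x$ uniformly. Run the learner, give its solver a uniform test problem $s$, and execute the returned sequence on $s$. This experiment makes at most $T$ evaluations in all. It reaches the goal with probability at least $(7/8)^2>3/4$.

The set $S$ does not depend on $x$, so neither do the training problems or $s$. Fix them, together with all random choices of the algorithm. Let $D_\emptyset$ be the reference domain in which $\tau$ is the identity. Run the experiment in $D_\emptyset$, cutting it off after $T$ evaluations.

An evaluation has different results in $D_\emptyset$ and $D_x$ only if it applies $\tau$ to a nonzero multiple of $x$. All gates lie in $\theta+C$, so no two have a common nonzero multiple. Hence, for all but at most $T$ gates, the experiment in $D_x$ is identical to the one in $D_\emptyset$. But the operators of $D_\emptyset$ preserve the cosets of $C$, so that experiment can reach the goal only if $s\in C$. This has probability $1/q$. Therefore

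$$\frac34\ \le\ \frac1q+\frac TW\ \le\ \frac12+\frac TW .$$

Part (a) now follows from Lemmas 4 and 6. For (b), use $\lfloor n/\ell\rfloor$ blocks from Lemma 7, and let any remaining features be constantly zero. Since $2^a>c^\ell$, we have $W/4\ge c^n$ for large $n$.

For (c), we make the solver spell out the operators of (a). A state is a pair $(w,s)$, where the *buffer* $w$ is a word of length less than $L$ over $b$ letters, and $s$ is a state of $D_x$. Each operator appends one letter to $w$. When the length reaches $L$, the completed word acts on $s$ and the buffer is emptied. Each move is assigned its own known word. One secret word $\omega$ among the rest acts as $\tau$, and the other words do nothing. The goal has an empty buffer and $s=0$.

The first feature is $|w|$. The next features hold $w$, padded with a fixed letter and cut into pieces of $\lfloor\log_bn\rfloor$ letters. This takes $O(n/\log n)$ features with at most $n$ values each. We apply Lemma 6 to the remaining features, which come last in the ordering of Lemma 4. Thus $W=2^{n-O(n/\log n)}$.

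This ordering is correct. The new length depends only on the old length. Each new piece depends on the old length and the old piece. The map applied to $s$ is determined by the buffer and the letter. For the first column, any $L-|w|$ letters empty the buffer, which also achieves all the pieces. The later macros are the words that spell the macros of $D_x$. So every state is solvable, and the depth is at most $L$.

There are at least $W(b^L-n^2)\ge Wb^L/2$ choices of $(x,\omega)$. In the reference domain, all words not assigned to moves do nothing. Each evaluation distinguishes the reference domain from at most one choice of $(x,\omega)$, and the reference domain preserves the coset of $s$. The argument above gives $T\ge Wb^L/8$. •

### Operators Given as Circuits

One might suspect that the difficulty comes only from hiding the operators. The next theorem lets the learner read them, and run them on any vector it likes. The randomized Strong Exponential Time Hypothesis says that there is no $\gamma<1$ such that, for every $k$, $k$-SAT on $r$ variables has a randomized $O(2^{\gamma r})$-time algorithm [Impagliazzo & Paturi 2001].

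**Theorem 9** *Fix a prime power $q$ and $1<c<2-1/q$. Suppose that an algorithm, given circuits for the operators and for membership in $S$, learns the depth-one domains with $q$-valued features under the uniform distribution, with $\epsilon=\delta=1/8$. If it and its solver run in time $c^n$ times a polynomial in the size of the circuits, then the randomized Strong Exponential Time Hypothesis is false. If they run in polynomial time, then NP = RP.*

**Proof:** Choose $c<c'<2-1/q$, and take a block for $c'$ from Lemma 7. Let $\psi$ be a Boolean circuit with $r$ inputs. After adding fewer than $a$ dummy inputs, we may assume $r=am$. Use $m$ blocks, so that $n=\ell m$, and identify the $2^r$ listed gates with the assignments, block by block.

We use the isolation lemma of [Valiant & Vazirani 1986]. In randomized polynomial time, it conjoins parity constraints to $\psi$ to give a circuit $\psi'$ on the same inputs. If $\psi$ is satisfiable, then $\psi'$ has exactly one satisfying assignment with probability $\Omega(1/r)$.

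Let $\tau$ send a state to $0$ if it is a nonzero multiple of a listed gate that satisfies $\psi'$, and fix it otherwise. A polynomial-size circuit computes this. It finds $\lambda$ with $s\in\lambda\theta+C$ by linear algebra. If $\lambda\ne0$, it looks up the blocks of $s/\lambda$ and evaluates $\psi'$. When $\psi'$ has exactly one satisfying assignment, the domain is some $D_x$.

Run the learner on uniform states, and its solver on one more, cutting both off at their time bounds. In $D_x$, with probability at least $3/4-1/2$, the test problem lies outside $C$ and is solved. Executing the solution then shows a step at which $\tau$ changes the state. That state yields a satisfying assignment, which we check.

Thus $O(r)$ repetitions decide satisfiability with one-sided error. Each takes time $c^n\le2^{\gamma r}$ times a polynomial, where $\gamma=\ln c/\ln c'<1$. If the learner and solver take polynomial time, so does the whole procedure. •

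Since $q$ is arbitrary, the hypothesis excludes every base below 2 for learners that handle all feature sizes.

## Learning the Ordering

### A Matching Algorithm

Batch-Learn treats different orderings of the same features as different branches. We show that one representative for each *set* of features is enough.

Fix a sample and a bound $L$ on the depth. A *partial table* for a set $P$ is an ordering of $P$ with columns of macros of length at most $L$, such that running it on any sample problem achieves $P$. The algorithm is shown in Table 1.

```
Procedure Extend (Partial table M for P, Feature f)
  Run M on the sample, and group the results by the value of f;
  For each group
    Find a sequence of at most L operators that takes every
      state in the group to one that achieves P ∪ {f};
    If there is none Then return (Fail);
  Return (M with these sequences as a new column for f);

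Procedure Subset-Learn
  Table[∅] := the empty table;
  For each set P, in order of size, for which Table[P] is defined
    For each feature f not in P
      If Extend(Table[P], f) succeeds
        Then store its result in Table[P ∪ {f}];
  Return (Table[{1,...,n}]);
```

Table 1: Learning with One Partial Table for Each Set of Features

**Theorem 10** *Given $L$, the domains of depth at most $L$ that satisfy the serial decomposability bias can be learned from a polynomial-size sample, with solutions of length at most $nL$,*

*(a) in time $O^*(b^L)$ if a shallow ordering is given;*

*(b) in time $O^*(2^nb^L)$ otherwise;*

*(c) in time $O^*(4^nb^L)$ and polynomial space, again without the ordering.*

**Proof:** Fix a shallow ordering, and let $M$ be *any* partial table for its prefix $P_{i-1}$. The states that $M$ produces from the sample are solvable and achieve $P_{i-1}$. So the true macros for $F_i$ work on them, and Extend$(M,F_i)$ succeeds. Each call takes time $O^*(b^L)$.

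For (a), call Extend along the given ordering. For (b), induction shows that Table$[P_i]$ is defined for every $i$, and there are at most $n2^n$ calls.

For (c), we extend a partial table for $P$ by a disjoint set $Q$ recursively. If $|Q|=1$, call Extend. Otherwise, for each $Q'\subset Q$ of size $\lfloor|Q|/2\rfloor$, try to extend by $Q'$ and then by $Q\setminus Q'$. Return the first success. By induction, this succeeds whenever $P$ and $P\cup Q$ are prefixes of the shallow ordering. The largest number $N(r)$ of calls to Extend for $|Q|\le r$ satisfies $N(r)\le2^{r+1}N(\lceil r/2\rceil)$. Hence $N(n)\le4^nn^{O(1)}$. The recursion stores only $O(\log n)$ tables.

In each case we obtain a table that solves the whole sample. There are at most $H=n!\,(2b^L+1)^{nh}$ possible tables. As in [Blumer et al. 1987], the probability that some table with error above $\epsilon$ solves $m$ random problems is at most $H(1-\epsilon)^m$. This is at most $\delta$ when $m\ge\frac1\epsilon\ln(H/\delta)$, which is polynomial. •

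Part (a) learns the domains of Theorem 8(a) in polynomial time, so their difficulty is due entirely to the missing ordering. Part (b) matches Theorem 8(a) within a factor $2^{O(\sqrt n\log n)}$, and Theorem 8(c) within a factor $2^{o(n)}$.

### When the Ordering Is Cheap

The next two algorithms process one problem at a time, and change their table whenever it fails. Suppose that such an algorithm makes at most $U$ changes. Following [Angluin 1988], we stop it when $\lceil\frac1\epsilon\ln\frac{U+1}\delta\rceil$ consecutive fresh problems cause no change. A table with error above $\epsilon$ survives this test with probability at most $\delta/(U+1)$. It is therefore enough to bound $U$.

**Theorem 11** *The domains that satisfy the serial decomposability bias can be learned in time $O^*(b^d)$ and polynomial space, with at most $\binom n2$ changes of ordering.*

**Proof:** Give each feature a label $\lambda(f)$, initially 1, and sort the features by label. Start with an empty table. Run the current table on each problem, skipping columns whose feature is already at its goal value. Two things can go wrong, and after either one we move to the next problem.

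If a needed cell is empty, find a shortest solution of the current state by iterative deepening, and store it in the cell.

If a stored macro $\mu$, applied to a state $s$, fails to achieve the prefix $P$ ending at its column, choose $f\in P$ at which $\mu(s)$ differs from $g$. Increase $\lambda(f)$ by one, sort again, and erase the table.

Let $\pi(f)$ be the position of $f$ in a fixed correct ordering. We claim that $\lambda\le\pi$ always. Consider an increase, and let $s'$ be the state for which $\mu$ was found. The states $s$ and $s'$ agree on $P$, but their images differ at $f$. The correct prefix ending at $f$ is closed, so $s$ and $s'$ differ at some $f'$ in that prefix. Then $f'\notin P$, and before the increase

$$\pi(f)>\pi(f')\ge\lambda(f')\ge\lambda(f).$$

This proves the claim. So there are at most $\sum_f(\pi(f)-1)=\binom n2$ increases. Between them at most $nh$ cells are filled, each in time $O^*(b^d)$. Hence $U=O(n^3h)$. •

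This algorithm meets all of Tadepalli's requirements with neither a batch nor a factorial search. It does not contradict Theorem 8, because $d$ may be much larger than the depth.

**Theorem 12** *Given $L$, the domains of depth at most $L$ that satisfy the serial decomposability bias, and in which every vector of $V_1\times\dots\times V_n$ is a solvable state, can be learned in time $O^*(b^L)$ and polynomial space.*

**Proof:** Write $g[f{:=}v]$ for the goal with feature $f$ changed to $v$. We maintain a set $E$, initially empty, of pairs $(f,f')$ such that $f$ precedes $f'$ in every correct ordering.

We build a table from its last column to its first. Let $R$ be the set of features not yet placed. Choose $f\in R$ such that

1. $E$ contains no pair $(f,f')$ with $f'\in R$, and
2. for every value $v$, some sequence of at most $L$ operators takes $g[f{:=}v]$ to a state achieving $R$.

Place $f$ last among $R$, use these sequences as its column, and remove it from $R$.

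Such a feature always exists. Take the member of $R$ that comes last in a shallow ordering. It satisfies the first condition by the meaning of $E$. It satisfies the second because $g[f{:=}v]$ is solvable, and the true macro for this state achieves a prefix containing $R$.

Suppose that the table fails on a problem. Take the first column whose macro $\mu$ fails to achieve that column's set $R$. The state $s$ to which $\mu$ was applied agrees on $R$ with the state $g[f{:=}v]$ on which $\mu$ succeeds. Change one of these states into the other, one feature at a time. All the intermediate vectors are states. We find two that differ in a single feature $f'\notin R$, and whose images under $\mu$ differ at some $f''\in R$. So $f'$ precedes $f''$ in every correct ordering.

The pair $(f',f'')$ is not in $E$, since $f'$ was placed while $f''$ was still unplaced. Add it to $E$ and rebuild the table. This happens at most $\binom n2$ times, and each rebuilding takes time $O^*(b^L)$. •

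## Discussion

The argument for batch learning in [Tadepalli 1992] has two cases. If correct orderings are plentiful, one should be easy to find. If they are scarce, the sample should expose the wrong ones early. Proposition 3 shows that the first case can fail for Batch-Learn. Theorem 8 shows that the second can fail for every algorithm. In our domains, nearly $2^n$ sets of features can be achieved by macros that work on every problem, and the problems say nothing about which set leads onward.

The construction also shows the value of a teacher. A single solution of a problem outside $C$ must pass through a nonzero multiple of the gate, and so reveals it. Linear algebra then solves every problem. One solved example can thus save exponential work that no number of unsolved examples can.

Several questions remain open. In polynomial space, our bounds leave a gap between the bases 2 and 4. For a fixed prime power $q$ of values, they leave a gap between $2-1/q$ and 2. The operator $\tau$ is not invertible, so our lower bounds do not cover reversible puzzles. Finally, we have not settled the case between Theorems 8 and 12, in which the operators are serially decomposable on all feature vectors but some vectors are unsolvable.

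## Conclusions

For domains with opaque operators and polynomially many values per feature, an unknown feature ordering multiplies the worst-case time of unsupervised speedup learning by $2^{n\pm o(n)}$. With enough space, the factor $n!$ of Batch-Learn can be reduced to $2^n$. It cannot be reduced to $c^n$ for any $c<2$, even with unlimited training problems and macros of length one. The exponential factor disappears if the learner may search to the diameter, or if every feature vector is a solvable state.
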